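# Convex Nonlinear Feature Selection for Dot-Product Kernels, with an Approximation Ratio That Is Optimal under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the selection of input features for a kernel machine whose feature mapping is too large to list. The feature generating machine of Tan, Tsang and Wang solves a convex relaxation of this task for additive kernels, but its worst-case analysis is NP-hard already for the quadratic kernel. We show that this obstacle disappears when the feature budget is imposed on average over the base kernels. For dot-product kernels of any degree, and for all kernels built from single-feature kernels by sums and products, the worst-case analysis then reduces to submodular minimization. The relaxation can be solved with polynomially many kernel evaluations and SVM trainings.

We also determine how tight the relaxation is. Consider a nonnegative smooth convex loss, and let $1+\kappa$ be the usual bound on the condition number of the SVM on all features. Thresholding the relaxed solution minimizes the $\ell_0$-penalized training objective to within a factor arbitrarily close to
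$$\frac{1+\kappa}{2\sqrt{1+\kappa}-1},$$
whatever the degree of the kernel. Under the Unique Games Conjecture, every smaller factor is NP-hard to achieve, even for the polynomial kernel of logarithmic degree with the squared hinge loss. Both bounds extend to the whole trade-off between the objective and the feature cost.

## 1. Introduction

In text mining and bioinformatics, a predictor must often be built from a small subset of a very large number of features, and the useful information often lies in their interactions. Given $n$ instances with $m$ features, let $K_S$ be the kernel matrix computed from the features in $S$, and let $P(K_S)$ be the optimal SVM objective with this kernel. Wrapper feature selection asks for
$$\min_{S}\ P(K_S)+\lambda|S| \qquad\text{or}\qquad \min_{|S|\le B}\ P(K_S). \tag{1}$$

For the linear kernel, Tan, Tsang and Wang (2014) relax (1) by adaptive feature scaling (AFS). They replace $S$ by a vector $d\in[0,1]^m$ with $\|d\|_1\le B$, and solve the resulting convex problem by a feature generating machine (FGM). Each iteration of FGM finds the most violated scaling, a step called the worst-case analysis, and then solves a small multiple kernel learning (MKL) problem. They also formulate the method for general kernels. However, they solve the worst-case analysis only in the additive case, and single out the general case as a major difficulty.

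The available ways around this difficulty have several drawbacks. First, additive kernels capture only interactions within groups that are listed in advance. Second, an explicit polynomial mapping of degree $\upsilon$ has on the order of $m^\upsilon$ coordinates, and selecting among them counts monomials instead of input features. Third, optimizing the scaling inside the kernel (Weston et al., 2000; Varma and Babu, 2009; Chen et al., 2017) is non-convex, and gives no bound relative to the best subset.

Our starting point is that, for a large class of kernels, the score $\alpha'K_S\alpha$ is a supermodular function of $S$. It may involve infinitely many interactions, but it can be evaluated through the kernel. We call such kernels *supermodular*. The class includes all dot-product kernels with nonnegative Taylor coefficients.

Throughout, the loss is convex and nonnegative with a $C$-Lipschitz gradient. The number $\kappa$ is an upper bound on $C$ times the largest eigenvalue of the kernel matrix on all features. Our contributions are the following.

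- For supermodular kernels, we give the least concave extension of $S\mapsto K_S$ to fractional scalings. It yields a convex relaxation of (1) that reduces to the original AFS for the linear kernel.

- We solve the worst-case analysis of this relaxation exactly by submodular minimization. The number of FGM iterations depends only on $\kappa$ and the accuracy. For dot-product kernels, we also give a method whose iterations take time nearly linear in $m$.

- For supermodular kernels and $1\le s\le1+\kappa$, we find a subset $S$ satisfying, up to a factor $1+\varepsilon$,
$$P(K_S)+\lambda|S|\le\min_T\big\{\rho_\kappa(s)P(K_T)+s\lambda|T|\big\},\qquad \rho_\kappa(s)=\frac{(1+\kappa+s)^2}{4s(1+\kappa)}. \tag{2}$$
This takes polynomially many kernel evaluations and SVM trainings. Solving $\rho_\kappa(s)=s$ gives the factor in the abstract. Since $\rho_\kappa(1+\kappa)=1$, the same rounding matches the best $B$ features in expectation while using $(1+\kappa)B$ features in expectation.

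- Under the Unique Games Conjecture (UGC), it is NP-hard to improve $\rho_\kappa(s)$ for any $\kappa>0$ and $1\le s<1+\kappa$. This holds for the homogeneous polynomial kernel of logarithmic degree and the squared hinge loss.

These results concern the training objective. The parameter $\kappa$ refers to all features. It can be taken to be $Cn$ when the diagonal of the kernel is at most one, but can be very large for unnormalized kernels on dense data. The Gaussian kernel of the selected coordinates is not supermodular, and Proposition 2 shows that its worst-case analysis is NP-hard.

Section 2 introduces the new scaling scheme. Sections 3 and 4 present the feature generating machine and its worst-case analysis. Section 5 proves (2) and states its optimality. Section 6 discusses related studies, and Section 7 concludes. The hardness proof is in the appendices.

## 2. Nonlinear Feature Selection Through Nested Feature Scaling

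We write $'$ for the transpose, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm. The relation $K\preceq\widetilde K$ means that $\widetilde K-K$ is positive semidefinite (PSD). We let $[m]=\{1,\dots,m\}$, denote the indicator vector of $S$ by $\mathbf 1_S$, and put $x_S=x\odot\mathbf 1_S$. For an integer $1\le B<m$, let
$$\mathcal D=\{d\in[0,1]^m:\|d\|_1\le B\}.$$

### 2.1 The Objective

Let $L:\mathbb R^n\to[0,\infty)$ be convex with a $C$-Lipschitz gradient. Examples are the squared hinge loss $\frac C2\sum_i\max(0,1-y_iz_i)^2$, the logistic loss and the squared loss. Minimizing over an offset preserves these properties, so an offset can be absorbed into $L$. For $K=\Phi\Phi'$, define
$$P(K)=\min_w\ \tfrac12\|w\|^2+L(\Phi w)=\max_\alpha\ \psi(\alpha)-\tfrac12\alpha'K\alpha. \tag{3}$$
The second equality is Fenchel duality, and $\psi(\alpha)=-L^*(-\alpha)$ is $(1/C)$-strongly concave. The signs of the labels are included in $\alpha$.

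By (3), $P$ is convex and nonincreasing in $K$. The dual solution satisfies
$$\alpha=-\nabla L(K\alpha),\qquad P(K)=L(K\alpha)+\tfrac12\alpha'K\alpha,\qquad\|\alpha\|^2\le2C\,L(K\alpha). \tag{4}$$
The last inequality is the bound $\|\nabla L\|^2\le2CL$, valid for every nonnegative function with a $C$-Lipschitz gradient.

**Lemma 1.** *Let $K,\widetilde K$ be PSD and $\delta>0$. If $K\preceq\widetilde K+(\delta/C)I$, then $P(\widetilde K)\le(1+\delta)P(K)$.*

*Proof.* Write $\widetilde K=\Phi\Phi'$. Then
$$P(K)\ge P\big(\widetilde K+\tfrac\delta CI\big)=\min_{w,v}\ \tfrac12\|w\|^2+\tfrac C{2\delta}\|v\|^2+L(\Phi w+v).$$
Smoothness and Young's inequality give
$$L(z)\le L(z+v)+\|\nabla L(z+v)\|\|v\|+\tfrac C2\|v\|^2\le(1+\delta)\Big(L(z+v)+\tfrac C{2\delta}\|v\|^2\Big).$$
Apply this at the minimizing $(w,v)$ with $z=\Phi w$. ∎

We fix $\kappa>0$ with $\kappa\ge C\|K_{[m]}\|$. Lemma 1 gives
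$$P(K_\emptyset)\le(1+\kappa)P(K_{[m]}). \tag{5}$$
We assume $P(K_{[m]})>0$, since otherwise the empty set solves (1).

### 2.2 Supermodular Kernels

**Definition 1.** A family $(K_S)_{S\subseteq[m]}$ of PSD matrices is *supermodular* if, for all $S$ and distinct $i,j\notin S$,
$$K_{S\cup i}\succeq K_S,\qquad K_{S\cup\{i,j\}}-K_{S\cup i}-K_{S\cup j}+K_S\succeq0.$$

**Proposition 1.** *For a PSD matrix $G$ and a feature $j$, the families $K_S=G$ and $K_S=\mathbf 1[j\in S]\,G$ are supermodular. Supermodular families are closed under nonnegative combinations, entrywise products and limits.*

*Proof.* Only products need an argument. Denote the values of two families at $S$, $S\cup i$, $S\cup j$, $S\cup\{i,j\}$ by $A,A_i,A_j,A_{ij}$ and $G,G_i,G_j,G_{ij}$. The first difference of their product is $(A_i-A)\odot G_i+A\odot(G_i-G)$. The second difference is
$$\begin{aligned}&(A_{ij}-A_i-A_j+A)\odot G_{ij}+(A_i-A)\odot(G_{ij}-G_i)\\&\quad+(A_j-A)\odot(G_{ij}-G_j)+A\odot(G_{ij}-G_i-G_j+G).\end{aligned}$$
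Every term is PSD by the Schur product theorem. ∎

By a *dot-product kernel* we mean $K_S(x,\tilde x)=\phi(x_S'\tilde x_S)$, where $\phi$ is a power series with nonnegative coefficients that converges on the data. These kernels are supermodular. So are ANOVA kernels and the all-subsets kernel $\prod_{j\in S}(1+k_j(x_j,\tilde x_j))$, for arbitrary kernels $k_j$.

On unit-norm data, the Gaussian kernel equals the dot-product kernel $e^{-2\gamma}\exp(2\gamma x'\tilde x)$. In this form it is covered, and selecting $S$ keeps the Taylor features supported in $S$. This differs from recomputing the Gaussian kernel on $x_S$.

### 2.3 A Concave AFS Scheme

For $d\in[0,1]^m$, let $S(\tau)=\{j:d_j>\tau\}$ and define
$$\overline K_d=\int_0^1K_{S(\tau)}\,\mathrm d\tau,\qquad\overline P(d)=P(\overline K_d).$$
Number the features so that $d_1\ge\dots\ge d_m$. Then
$$\overline K_d=\sum_{j=0}^md_j\Delta_j,\qquad d_0=1,\quad\Delta_0=K_\emptyset,\quad\Delta_j=K_{[j]}-K_{[j-1]}\succeq0. \tag{6}$$

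For a real set function $h$, the integral $\overline h(d)=\int_0^1h(S(\tau))\,\mathrm d\tau$ is its Lovász extension. It is concave when $h$ is supermodular and convex when $h$ is submodular (Lovász, 1983).

**Theorem 1.** *Let $(K_S)$ be supermodular.*

*(I) The map $d\mapsto\overline K_d$ is concave in the order $\preceq$ and equals $K_S$ at $\mathbf 1_S$. Hence $\overline P$ is convex.*

*(II) Every concave map $d\mapsto M_d$ on $[0,1]^m$ with $M_{\mathbf 1_S}=K_S$ for all $S$ satisfies $M_d\succeq\overline K_d$. Hence $P(M_d)\le\overline P(d)$.*

*(III) For a dot-product kernel, let $K^{\rm sc}_d$ be the kernel matrix of the scaled instances $x\odot\sqrt d$. Then*
$$\min_{d\in\mathcal D}\overline P(d)=\min_\mu\ P\Big(\int K_d^{\rm sc}\,\mathrm d\mu(d)\Big),$$
*where $\mu$ ranges over probability measures on $[0,1]^m$ with $\int\|d\|_1\,\mathrm d\mu\le B$.*

*Proof.* (I) For each $\alpha$, the function $d\mapsto\alpha'\overline K_d\alpha$ is the Lovász extension of the supermodular function $\alpha'K_S\alpha$. Convexity of $\overline P$ then follows from (3).

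(II) Since $d=\int_0^1\mathbf 1_{S(\tau)}\,\mathrm d\tau$, this is Jensen's inequality.

(III) Expand the kernel as a nonnegative combination of the rank-one kernels $x^\beta\tilde x^\beta$. A nonconstant term has weight $\prod_jd_j^{\beta_j}$ in $K^{\rm sc}_d$ and weight $\min\{d_j:\beta_j>0\}$ in $\overline K_d$. Thus $K_d^{\rm sc}\preceq\overline K_d$. By (I), $\int K^{\rm sc}_d\,\mathrm d\mu\preceq\overline K_{\bar d}$, where $\bar d\in\mathcal D$ is the mean of $\mu$. Conversely, $\overline K_d$ is a mixture of the matrices $K^{\rm sc}_{\mathbf 1_{S(\tau)}}$ with average budget $\|d\|_1$. ∎

The semi-infinite kernel problem of Tan et al. (2014, Section 6) is the right side of (III) with $\mu$ supported on $\mathcal D$. The only change is therefore to impose the budget on average. For additive kernels, the two problems coincide.

## 3. Feature Generating Machine for Supermodular Kernels

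We now solve the relaxation $P^*=\min_{d\in\mathcal D}\overline P(d)$. The two steps of the original FGM are retained, with $\overline K_d$ as the base kernel.

**Algorithm 1 (Feature generation).**

1. Set $d^0=0$, $K=K_\emptyset$ and $t=1$.
2. *Worst-case analysis.* Let $\alpha$ be the dual solution for $K$. Find $d^t\in\arg\max_{d\in\mathcal D}\alpha'\overline K_d\alpha$.
3. *MKL subproblem.* Minimize $P(\sum_{h=0}^t\mu_h\overline K_{d^h})$ over the probability simplex. Let $K$ be the optimal combination.
4. Increase $t$ and return to Step 2. On stopping, output $d=\sum_h\mu_hd^h$.

**Theorem 2.** *For a supermodular family and $0<\varepsilon<1$, Algorithm 1 attains $\overline P(d)\le(1+\varepsilon)P^*$ within $O\big((1+\kappa)(\log(1+\kappa)+1/\varepsilon)\big)$ iterations.*

*Proof.* Concavity gives $\overline K_d\succeq K$ at the output, so it suffices to bound $P=P(K)$. In one iteration, let
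$$\widetilde K=\overline K_{d^t},\qquad G=\tfrac12\alpha'(\widetilde K-K)\alpha,\qquad\delta=1-P^*/P.$$
By (3) and the choice of $d^t$, we have $P^*\ge\psi(\alpha)-\frac12\alpha'\widetilde K\alpha=P-G$. Thus $G\ge\delta P$.

For $\eta\in[0,1]$, the dual objective for $K+\eta(\widetilde K-K)$ is $(1/C)$-strongly concave. At $\alpha$, it has value $P-\eta G$ and supergradient $-\eta(\widetilde K-K)\alpha$. The next objective is therefore at most
$$P-\eta G+\tfrac C2\eta^2\|(\widetilde K-K)\alpha\|^2\le P-\eta G+\kappa\eta^2\alpha'(\widetilde K+K)\alpha\le P-\eta G+\kappa\eta^2(4P+2G).$$
The last step uses $\alpha'K\alpha\le2P$, from (4). With $\eta=\delta/(16(1+\kappa))$, this is at most $P\big(1-\delta^2/(64(1+\kappa))\big)$.

Hence $\ell=\ln(P/P^*)$ decreases by at least $\min(\ell,1)^2/(256(1+\kappa))$ in each iteration. Initially $\ell\le\ln(1+\kappa)$ by (5), and the bound follows. ∎

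**Remark 1.** Suppose $|S|\le B$, and $\mathbf 1_S$ solves the worst-case analysis at the dual solution for $K_S$. Then $G=0$ above, which certifies that $S$ is a best subset of size at most $B$.

## 4. Efficient Worst-Case Analysis

### 4.1 Worst-Case Analysis for Supermodular Kernels

A submodular function given by an evaluation oracle can be minimized exactly in strongly polynomial time (Grötschel et al., 1988; Schrijver, 2000).

**Theorem 3.** *For a supermodular family, Step 2 of Algorithm 1 can be solved exactly by at most $m$ submodular minimizations over $[m]$. Each function evaluation uses one kernel matrix.*

*Proof.* Let $h(S)=\alpha'K_S\alpha$, and consider the upper concave envelope of the points $(|S|,h(S))$. It is nondecreasing because $h$ is largest at $[m]$. The sets $\emptyset$ and $[m]$ lie on it, as does every maximizer of a function $h(S)-\lambda|S|$.

Maintain sets $S^-,S^+$ on the envelope with $|S^-|\le B<|S^+|$, starting from $\emptyset$ and $[m]$. Let $\lambda\ge0$ be the slope of the chord between them, and minimize the submodular function $\lambda|S|-h(S)$. If the minimizer lies strictly above the line through the chord, concavity forces its size to lie strictly between $|S^-|$ and $|S^+|$. It then replaces the appropriate endpoint.

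After at most $m$ minimizations, both endpoints attain $H=\max_S\{h(S)-\lambda|S|\}$. Every $d\in\mathcal D$ then satisfies
$$\overline h(d)\le H+\lambda\|d\|_1\le H+\lambda B.$$
By concavity of $\overline h$, the convex combination of $\mathbf 1_{S^-}$ and $\mathbf 1_{S^+}$ with $\ell_1$-norm $B$ attains this bound. ∎

Both the averaged budget and the restriction on the kernel matter.

**Proposition 2.** *Given instances and a vector $\alpha$, the following problems are NP-hard:*

*(I) maximizing $\alpha'K_d^{\rm sc}\alpha$ over $\mathcal D$, for the kernel $(x'\tilde x)^2$;*

*(II) maximizing $\alpha'K_S\alpha$ over all $S$, for the Gaussian kernel $2^{-\|x_S-\tilde x_S\|^2}$.*

*Proof.* Let $(V,E)$ be a graph, and let $e_i$ denote the coordinate vectors.

(I) For each edge $ij$, take the instances $e_i+e_j$ and $e_i-e_j$ with weights $1$ and $-1$. The objective is $8\sum_{ij\in E}d_id_j$. For $B=1$, its maximum is $4(1-1/\omega)$, where $\omega$ is the clique number (Motzkin and Straus, 1965).

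(II) All coordinates will be multiples of a large integer $\Lambda$. The kernel is then within $2^{-\Lambda^2}$ of $\mathbf 1[x_S=\tilde x_S]$. For each edge, take the pair $0,\Lambda(e_i+e_j)$ with weights $1,-1$. For each vertex, take the pair $0,\Lambda e_i$ with weights $1,1$. Add an extra feature that is constant on each pair and differs between pairs. Finally, add two instances with weights $\pm W$, where $W=2(|V|+|E|)$, that differ only by having two new values of the extra feature.

Every maximizer selects the extra feature. Up to a constant and a negligible error, the objective is then twice the number of covered edges minus twice the number of selected vertices. Its maximum determines the size of a minimum vertex cover. ∎

### 4.2 Implementation for Ultrahigh-Dimensional Data

When $m$ is very large, submodular minimization can be avoided. Let $\alpha$ be the dual solution for $\overline K_d$. A concave Lovász extension lies below each of its affine pieces. Hence, by (3) and (6), a subgradient of $\overline P$ at $d$ is
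$$g_j=-\tfrac12\alpha'\Delta_j\alpha\quad(j\in[m]),\qquad\text{and}\qquad\|g\|\le\|g\|_1\le\tfrac12\alpha'K_{[m]}\alpha\le\kappa\overline P(d). \tag{7}$$

**Proposition 3.** *For a dot-product kernel and $0<\varepsilon<1$, a point $d\in\mathcal D$ with $\overline P(d)\le P^*/(1-\varepsilon)$ can be found in $N=\lceil B\kappa^2/\varepsilon^2\rceil$ iterations. Each uses one SVM training and $O(m\log m+n^2+\sum_jn_j^2)$ arithmetic operations and evaluations of $\phi$. Here $n_j$ is the number of nonzero entries of feature $j$.*

*Proof.* Starting from $0$, repeatedly project $d-\eta g/\overline P(d)$ onto $\mathcal D$, with $\eta=\sqrt{B/N}/\kappa$. A minimizer $d^*$ has $\|d^*\|^2\le B$. Telescoping $\|d-d^*\|^2$ and using (7), we find an iterate with
$$1-\frac{P^*}{\overline P(d)}\le\frac{g'(d-d^*)}{\overline P(d)}\le\frac{B+N\eta^2\kappa^2}{2N\eta}\le\varepsilon.$$

To form (6), sort $d$ and scan the features in that order while maintaining the partial inner products. Feature $j$ changes only $n_j^2$ of them. A second scan gives (7). The projection requires one further sort. ∎

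## 5. Tightness of the Relaxation

### 5.1 From Scalings to Feature Subsets

We select features by thresholding $d$. The next lemma reduces the analysis of this step to an inequality in one variable, however many interactions the kernel contains.

**Lemma 2.** *Let $(K_S)$ be supermodular, $d\in[0,1]^m$ and $1\le s\le1+\kappa$. If $\tau$ is uniform on $(0,1/s)$, then*
$$\mathbb E\,P(K_{S(\tau)})\le\rho_\kappa(s)\,\overline P(d).$$

*Proof.* Write $\rho=\rho_\kappa(s)$, and note that $\rho\ge1$. Factor the matrices in (6) as $\Delta_j=\Phi_j\Phi_j'$. The matrix $\Phi=[\Phi_0,\dots,\Phi_m]$ satisfies $\Phi\Phi'=K_{[m]}$, so $w\mapsto L(\Phi w)$ has a $\kappa$-Lipschitz gradient.

Call block $j\in\{0,\dots,m\}$ *kept* if $d_j>\tau$. This happens with probability $\pi_j=\min(1,sd_j)$. The kept blocks form an initial segment, so together they are a feature mapping for $K_{S(\tau)}$.

Let $\alpha$ be the dual solution for $\overline K_d$, and put $z=\overline K_d\alpha$ and $v_j=\Phi_j'\alpha$. By (4),
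$$\overline P(d)=L(z)+\tfrac12\sum_jd_j\|v_j\|^2,\qquad\sum_j\|v_j\|^2=\alpha'K_{[m]}\alpha\le2\kappa L(z). \tag{8}$$
At the point $w$ with blocks $d_jv_j$, we have $\Phi w=z$, and the gradient of $L(\Phi w)$ has blocks $-v_j$.

Let $u_j=1+\kappa d_j$. Define a trial solution with blocks $b_jv_j$, where $b_j=u_j/(1+\kappa)$ for kept blocks and $b_j=0$ otherwise. By smoothness,
$$P(K_{S(\tau)})\le L(z)+\tfrac12\sum_j\|v_j\|^2\Big[b_j^2-2(b_j-d_j)+\kappa(b_j-d_j)^2\Big].$$
The bracket equals $(1+\kappa)b_j^2-2u_jb_j+(u_j^2-1)/\kappa$. Its expectation is
$$\frac{u_j^2}{\kappa}\Big(1-\frac{\kappa\pi_j}{1+\kappa}\Big)-\frac1\kappa. \tag{9}$$

We claim that $u_j\big(1-\kappa\pi_j/(1+\kappa)\big)\le\rho$. If $\pi_j=1$, the left side is $u_j/(1+\kappa)\le1$. Otherwise $\kappa\pi_j=s(u_j-1)$, and the left side is
$$\frac{u_j(1+\kappa+s-su_j)}{1+\kappa}\le\frac{(1+\kappa+s)^2}{4s(1+\kappa)}=\rho.$$

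Thus (9) is at most $(\rho u_j-1)/\kappa=\rho d_j+(\rho-1)/\kappa$. Using (8),
$$\mathbb E\,P(K_{S(\tau)})\le L(z)+\tfrac\rho2\sum_jd_j\|v_j\|^2+(\rho-1)L(z)=\rho\,\overline P(d).\qquad∎$$

To include structured features, we allow any nondecreasing submodular cost $c$ with $c(\emptyset)=0$. Besides $\lambda|S|$, this covers the total price of the groups that meet $S$, whether the groups overlap or form a tree.

**Theorem 4.** *Let $(K_S)$ be supermodular, let $L$ and $\kappa$ be as in Section 2.1, and let $1\le s\le1+\kappa$ and $0<\varepsilon<1$. Each of the following can be computed with a number of kernel-matrix evaluations, cost evaluations and SVM trainings that is polynomial in $m$ and $\log((1+\kappa)/\varepsilon)$, and with polynomial additional arithmetic.*

*(I) A set $S$ with*
$$P(K_S)+c(S)\le(1+\varepsilon)\min_T\{\rho_\kappa(s)P(K_T)+s\,c(T)\}.$$

*(II) A random set $S$ with $\mathbb E|S|\le sB$ and*
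$$\mathbb E\,P(K_S)\le(1+\varepsilon)\rho_\kappa(s)\min_{|T|\le B}P(K_T).$$

*(III) A ranking whose first $r$ features $S_r$ satisfy, for every $r\in[m]$,*
$$P(K_{S_r})\le(1+\varepsilon)\Big(1+\frac{\kappa B}{r+1}\Big)\min_{|T|\le B}P(K_T).$$

*Proof.* We use the ellipsoid method. With $O(m^2\log(m/\delta))$ subgradients, it minimizes a convex function over the cube or over $\mathcal D$ to within $\delta$ times the range of the function.

(I) Write $\rho=\rho_\kappa(s)$. Discard every feature with $c(\{j\})>\rho P(K_\emptyset)$, since it occurs in no minimizing $T$. The function $F=\rho\overline P+s\overline c$ is convex and agrees with the comparison objective at the vertices of the cube. Its subgradients are given by (7) and the increments of $c$. By (5), its values lie between $\rho P(K_\emptyset)/(1+\kappa)$ and $(1+sm)\rho P(K_\emptyset)$. We can therefore find a $(1+\varepsilon)$-approximate minimizer $d$ within the stated bound.

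For $\tau$ as in Lemma 2,
$$\mathbb E\,c(S(\tau))=s\int_0^{1/s}c(S(\tau))\,\mathrm d\tau\le s\,\overline c(d).$$
Hence the best of the at most $m+1$ level sets satisfies $P(K_S)+c(S)\le F(d)$.

(II) Find $d\in\mathcal D$ with $\overline P(d)\le(1+\varepsilon)P^*$. Apply Lemma 2, using $P^*\le\min_{|T|\le B}P(K_T)$ and $\mathbb E|S(\tau)|\le s\|d\|_1$.

(III) Rank the features by the same $d$. Level sets of size at most $r$ lie in $S_r$. Larger level sets occur for a set of thresholds of measure at most $B/(r+1)$. Thus
$$\overline K_d\preceq K_{S_r}+\frac{\kappa B}{C(r+1)}I,$$
and Lemma 1 applies. ∎

For rational data, a polynomial kernel and the squared hinge loss, each SVM training is a convex quadratic program. The running time is then polynomial in the input length, the degree and $\log(1/\varepsilon)$.

### 5.2 Optimality of the Trade-off

Theorem 4(I) is the best possible for polynomial-time methods, assuming the UGC and $\mathrm P\ne\mathrm{NP}$.

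**Theorem 5.** *Assume the UGC. Fix $\kappa>0$, $1\le s<1+\kappa$ and $1\le\rho<\rho_\kappa(s)$. It is NP-hard to find a set $S$ with*
$$P(K_S)+\lambda|S|\le\min_T\{\rho P(K_T)+s\lambda|T|\}.$$
*This holds for integer data, the kernel $(x_S'\tilde x_S)^\upsilon$ with $\upsilon=O(\log n)$, and the squared hinge loss with or without an offset, under the promise $C\|K_{[m]}\|\le\kappa$.*

The proof is given in Appendices A and B.

**Corollary 1.** *Let $\rho^*=(1+\kappa)/(2\sqrt{1+\kappa}-1)$. Under the assumptions and with the resources of Theorem 4, the penalized problem in (1) can be approximated within $(1+\varepsilon)\rho^*$. Under the UGC, every fixed factor smaller than $\rho^*$ is NP-hard to achieve on the instances of Theorem 5.*

*Proof.* We have $1<\rho^*<1+\kappa$ and $\rho_\kappa(\rho^*)=\rho^*$. Apply Theorems 4 and 5 with $s=\rho^*$. ∎

## 6. Connections to Related Studies

### 6.1 Connection to Existing AFS Schemes

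Algorithm 1 is the cutting plane scheme of Tan et al. (2014) with a new family of base kernels. Its analysis follows the usual conditional gradient argument.

Non-convex scaling methods have been made scalable by random features (Gregorová et al., 2018), and their stationary points have been studied under statistical assumptions (Ruan et al., 2021). Tamura et al. (2022) select features for kernel SVMs by mixed-integer optimization. Hierarchical kernel learning (Bach, 2009) is convex and also treats exponentially many interactions, but its work grows with the number of interactions it activates. We know of no earlier determination of the approximability of (1) for non-additive kernels.

### 6.2 Connection to Submodular Penalties

Choosing items whose rewards require several of them at once is the selection problem of Rhys (1970). The contrast between Theorem 3 and Proposition 2(I) parallels the one between the densest subgraph problem (Goldberg, 1984) and its fixed-size version.

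On an explicit feature mapping, our regularizer is a bounded-scaling version of the relaxation of Obozinski and Bach (2012), applied to the number of input features that the active monomials touch. Hazimeh and Mazumder (2020) use a related relaxation for explicit pairwise interactions. Here, supermodularity in the PSD order makes the relaxation computable from kernel matrices alone, and Theorems 4 and 5 determine its quality.

### 6.3 Relation to Linear Feature Selection

For the linear kernel, the relaxation is the squared $k$-support norm (Argyriou et al., 2012), also known as the Boolean relaxation (Pilanci et al., 2015). Remark 1 extends the exactness test of the latter work. Yi and Li (2026) give recent rounding algorithms for ridge regression.

Sparsity bounds proportional to a condition number are known for linear models (Shalev-Shwartz et al., 2010; Axiotis and Sviridenko, 2020). Lin et al. (2026) prove a conditional lower bound for sparse least squares. These works use restricted condition numbers, which can be much smaller than $1+\kappa$. Applied to a polynomial kernel, however, the algorithms work on the explicit mapping and bound the number of monomials.

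## 7. Conclusions

In this paper, feature generation has been extended from additive kernels to supermodular kernels by averaging the feature budget. For nonnegative smooth convex losses, thresholding the convex solution gives the trade-off $\rho_\kappa(s)$ at every degree. Under the UGC, improving this trade-off is NP-hard for polynomial kernels of logarithmic degree.

Two questions remain open. A fixed small degree may admit a better ratio. It would also be useful to identify data assumptions under which $\kappa$ can be replaced by a restricted quantity.

## Appendix A. A Hard Family of Set Systems

We use the UGC in its standard biregular form (Khot, 2002; Khot and Regev, 2008). An instance is a biregular bipartite graph $(U,W,E)$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\sigma$ satisfies an edge if $\sigma(v)=\pi_{uv}(\sigma(u))$. The conjecture states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish whether the maximum satisfied fraction is at least $1-\zeta$ or at most $\zeta$.

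For $f:[Q]^R\to[0,1]$, write $f=\sum_Tf_T$ for its orthogonal (Efron–Stein) decomposition under the uniform measure. Let
$$\operatorname{Inf}_i^{\le\ell}(f)=\sum_{T\ni i,\ |T|\le\ell}\mathbb Ef_T^2.$$
These influences are convex in $f$, are at most $1$, and sum to at most $\ell$. A *random $\epsilon$-subcube* $X$ leaves each coordinate free with probability $\epsilon$ and otherwise fixes it uniformly, independently across coordinates.

We need the "It Ain't Over Till It's Over" theorem of Mossel, O'Donnell and Oleszkiewicz (2010), in its form with low-degree influences; see also Mossel (2010).

**Fact.** *For every $Q\ge2$ and $\epsilon,\eta\in(0,1)$, there are $\Gamma,\theta\in(0,1)$ and an integer $\ell$, independent of $R$, with the following property. If $f:[Q]^R\to[0,1]$ has $\mathbb Ef\ge\eta$ and $\operatorname{Inf}_i^{\le\ell}(f)\le\theta$ for all $i$, then the average of $f$ over a random $\epsilon$-subcube is at most $\Gamma$ with probability less than $\eta/2$.*

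A *set system* consists of a ground set $V$ and, for each $u\in U$, a list of $M_0$ subsets of $V$, called *terms*. Let $h_u(S)$ be the fraction of terms in list $u$ that are contained in $S$. The following lemma adapts the subcube test of Bansal and Khot (2009).

**Lemma 3.** *Assume the UGC, and fix a rational $t\in(0,1)$ and $\eta\in(0,1/2)$. It is NP-hard to distinguish the following cases, where $u$ is uniform in $U$.*

- *Yes: some $S$ with $|S|=t|V|$ has $\Pr_u[h_u(S)\ge t-\eta]\ge1-\eta$.*
- *No: every $S$ has $\Pr_u[h_u(S)\ge\eta]\le|S|/|V|+3\eta$.*

*The instances have size $N^{O(1)}$ for a growing parameter $N\le|V|$. Terms have size at most a constant $k$, and each element lies in an $O(1/N)$ fraction of the terms of any list.*

*Proof.* Choose $Q\ge2$ with $tQ$ an integer, and $\epsilon\le\eta/2$ with $1/\epsilon$ an integer. Take $\Gamma,\theta,\ell$ from the Fact. Choose $q$ with $(1-\Gamma)^q\le\eta/2$. Then choose $\zeta$ with $q\sqrt\zeta\le\eta/2$ and $\zeta<\eta\theta^2/(4\ell)$.

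Start from a unique game with $N$ edges. Replace each vertex of $W$, together with its edges, by $N$ copies. This preserves biregularity and the optimal value. A random edge at $u$ now ends at any given vertex with probability at most $1/N$.

Let $V=W\times[Q]^R$. For $x\in[Q]^R$, define $x^{uv}$ by $(x^{uv})_{\pi_{uv}(i)}=x_i$. To generate a term for $u$, draw a random $\epsilon$-subcube $X$ and $q$ independent edges $uv_1,\dots,uv_q$. The term is
$$\{(v_i,x^{uv_i}):i\in[q],\ x\in X\}.$$
List all outcomes with multiplicities proportional to their probabilities. The lists have a common polynomial length. Terms have size at most $k=qQ^R$, and each element lies in at most a $q/N$ fraction of a list.

*Yes case.* Let $\sigma$ satisfy a $1-\zeta$ fraction of the edges, and put $S=\{(v,x):x_{\sigma(v)}\le tQ\}$. A term lies in $S$ if its edges are satisfied and $X$ fixes coordinate $\sigma(u)$ to a value at most $tQ$. For all but a $\sqrt\zeta$ fraction of $u$, at most a $\sqrt\zeta$ fraction of the incident edges are unsatisfied. For these $u$,
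$$h_u(S)\ge t(1-\epsilon)(1-q\sqrt\zeta)\ge t-\eta.$$

*No case.* Fix $S$. Let $f_v(x)=\mathbf 1[(v,x)\notin S]$, and let $f_u(x)$ be the average of $f_v(x^{uv})$ over the edges at $u$. Call $u$ *influential* if $\operatorname{Inf}_i^{\le\ell}(f_u)>\theta$ for some $i$, and label it by such an $i$.

By convexity, at least a $\theta/2$ fraction of its edges have $\operatorname{Inf}^{\le\ell}_{\pi_{uv}(i)}(f_v)\ge\theta/2$. Each $v$ has at most $2\ell/\theta$ coordinates of this influence. Labeling $v$ by a random one satisfies, in expectation, at least a $\theta^2/(4\ell)$ fraction of the edges at each influential $u$. By the choice of $\zeta$, at most an $\eta$ fraction of $U$ is influential.

Suppose $u$ is not influential and $\mathbb Ef_u\ge\eta$. By the Fact, with probability greater than $1-\eta/2$ the subcube contains a point with $f_u(x)>\Gamma$. Given such a subcube, the term lies in $S$ with probability at most $(1-\Gamma)^q$. Hence $h_u(S)<\eta$.

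Finally, biregularity gives $\mathbb E_u[1-\mathbb Ef_u]=|S|/|V|$. By Markov's inequality, the fraction of $u$ with $\mathbb Ef_u<\eta$ is at most $|S|/((1-\eta)|V|)\le|S|/|V|+2\eta$. Adding the influential vertices proves the claim. ∎

## Appendix B. Proof of Theorem 5

We encode a set system by a polynomial kernel that is nearly block diagonal, with a nearly rank-one block of strength $h_u(S)$ for each list. The constants $t$ and $\eta$ are chosen at the end. The notation $o(\cdot)$ refers to $N\to\infty$ and is uniform in $S$.

**Construction of the data.** Let $D=\lceil16/\eta^2\rceil$ and $\upsilon=\lceil\log_2N\rceil$. Repeat every term $(4D)^\upsilon$ times, so that each list has length $M=M_0(4D)^\upsilon=2^{O(\upsilon)}$. Each list gives two *blocks*, one with label $+1$ and one with label $-1$. Within a block, denote the terms by $T_1,\dots,T_M$.

Choose a prime $p\in[\upsilon^4,2\upsilon^4]$, and let $\nu=\lceil\sqrt{p\ln(1/\eta)/\upsilon}\,\rceil$. Then
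$$\nu^2\upsilon/p\to\ln(1/\eta). \tag{10}$$
The features are $V\cup\mathbb F_p^2$.

As in Nisan and Wigderson (1994), the graphs of polynomials of degree less than $\upsilon$ give $p^\upsilon$ subsets of $\mathbb F_p^2$. Each has size $p$, and any two meet in fewer than $\upsilon$ points. There are only $2^{O(\upsilon)}$ triples consisting of a block $\beta$, a slot $i\in[D]$ and a position $a\in[M]$. Assign a different graph to each triple, and delete $\nu^2|T_a|$ of its points to obtain a *tag* $H_{\beta,i,a}$. This is possible for large $N$ by (10).

For every block $\beta$ and every $(a_1,\dots,a_D)\in[M]^D$ whose terms are pairwise disjoint, create the instance
$$x=\sum_{i=1}^D\big(\mathbf 1_{H_{\beta,i,a_i}}+\nu\,\mathbf 1_{T_{a_i}}\big)$$
with the label of its block. Two random terms meet with probability $O(1/N)$. Thus block $\beta$ has $n_\beta=(1-o(1))M^D$ instances, and the construction has polynomial size.

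For $S\subseteq V$, write $S^+=S\cup\mathbb F_p^2$. In each block, let $w_a=\eta^{|T_a\setminus S|}$, and let $\bar w_\beta$ be its average over $a\in[M]$. If $\beta$ comes from list $u$, then
$$h_u(S)\le\bar w_\beta\le h_u(S)+\eta. \tag{11}$$

**Lemma 4.** *Let $Z=DM^{D-1}p^\upsilon$, and let $K^\circ_S$ be block diagonal with blocks $\bar w_\beta\mathbf 1\mathbf 1'/n_\beta$. For large $N$ and all $S\subseteq V$,*
$$\|K_{S^+}/Z-K_S^\circ\|\le\eta.$$

*Proof.* For two instances $x,\tilde x$, let $J$ be the set of slots in which their positions agree. Put $J=\emptyset$ if their blocks differ. Then
$$x_{S^+}'\tilde x_{S^+}=\sum_{i\in J}\big(p-\nu^2|T_{a_i}\setminus S|\big)+\xi+\nu^2\omega.$$
Here $0\le\xi\le D^2\upsilon$ comes from distinct tags, and $0\le\omega\le Dk$ comes from the remaining intersections of terms. Since the terms within an instance are disjoint, $\omega=0$ unless a term of $\tilde x$ in a slot outside $J$ meets a term of $x$.

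Define $A(x,\tilde x)=\sum_{i\in J}w_{a_i}$. We bound an absolute row sum of $K_{S^+}/p^\upsilon-A$ by splitting the row into four parts.

1. If $J=\emptyset$, the entry is at most $(O(1/\upsilon))^\upsilon$. There are $2^{O(\upsilon)}$ entries in total, so these contribute $o(1)$.
2. If $|J|\ge2$, the entry is at most $(2D)^\upsilon$. There are at most $D^2M^{D-2}$ such entries, contributing at most $D^22^{-\upsilon}M^{D-1}$.
3. If $|J|=1$ and $\omega>0$, the entry is $O(1)$ by (10). By the frequency bound in Lemma 3, there are $O(M^{D-1}/N)$ such entries.
4. If $|J|=1$ and $\omega=0$, the entry is $o(1)$, by (10) and $\xi\upsilon/p\to0$. There are at most $DM^{D-1}$ such entries.

The matrix is symmetric, so $\|K_{S^+}/p^\upsilon-A\|=o(M^{D-1})$.

Each block of $A$ is a principal submatrix of the matrix $\widetilde A$ defined by the same formula on all of $[M]^D$. Let $g:[M]^D\to\mathbb R$ have $\mathbb Eg^2=1$ under the uniform measure. Put $\bar g=\mathbb Eg$ and $g_i(a)=\mathbb E[g\mid a_i=a]-\bar g$. Orthogonality gives $\bar g^2+\sum_i\mathbb Eg_i^2\le1$. Moreover,
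$$\frac{g'\widetilde Ag}{DM^{D-1}\,g'g}=\frac1D\sum_{i=1}^D\mathbb E_a\big[w_a(\bar g+g_i(a))^2\big].$$
Since $0\le w_a\le1$, the Cauchy–Schwarz inequality shows that this differs from $\bar w_\beta\bar g^2$ by at most $2/\sqrt D+1/D\le3\eta/4$. Therefore
$$\big\|\widetilde A/(DM^{D-1})-\bar w_\beta\mathbf 1\mathbf 1'/M^D\big\|\le3\eta/4.$$
Passing to a principal submatrix preserves this bound. Replacing $M^D$ by $n_\beta$ adds $o(1)$. ∎

**The objective.** Choose a rational $\kappa_0\in[\kappa/(1+2\eta),\,\kappa/(1+\eta)]$, and set
$$C=\frac{\kappa_0}Z,\qquad P_0=\frac{Cn}2,\qquad\lambda=\frac{\kappa_0P_0}{(1+\kappa_0)|V|}.$$
Lemma 4 with $S=V$ gives $C\|K_{[m]}\|\le\kappa_0(1+\eta)\le\kappa$, as promised.

For the kernel $ZK^\circ_S$, predictions are constant on each block. Blocks occur in identical pairs with opposite labels, so a zero offset is optimal by symmetry and convexity. Block $\beta$ therefore contributes
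$$\frac{Cn_\beta}2\min_z\Big\{\frac{z^2}{\kappa_0\bar w_\beta}+\max(0,1-z)^2\Big\}=\frac{Cn_\beta}{2(1+\kappa_0\bar w_\beta)}.$$
By Lemmas 1 and 4, $P(K_{S^+})$ and $P(ZK_S^\circ)$ are within a factor $1+\kappa\eta$ of each other. Together with (11), this gives, for large $N$,
$$\frac{P(K_{S^+})}{P_0}=\mathbb E_u\frac1{1+\kappa h_u(S)}+O(\eta). \tag{12}$$
From here on, the constants in $O(\eta)$ depend only on $\kappa$.

**No case.** Let $\widehat S$ be any set of features, and put $S=\widehat S\cap V$. Monotonicity gives $P(K_{\widehat S})\ge P(K_{S^+})$. The quantity averaged in (12) is at least $1-\kappa\eta$ when $h_u(S)<\eta$, and is always at least $1/(1+\kappa)$. By Lemma 3,
$$\frac{P(K_{\widehat S})}{P_0}\ge1-\frac\kappa{1+\kappa}\cdot\frac{|S|}{|V|}-O(\eta).$$
Hence every feature set satisfies
$$P(K_{\widehat S})+\lambda|\widehat S|\ge(1-O(\eta))P_0. \tag{13}$$

**Yes case.** Let $S$ be the set from Lemma 3. Since $p^2=o(|V|)$, we have $|S^+|=(t+o(1))|V|$. By (12),
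$$\rho P(K_{S^+})+s\lambda|S^+|\le\Big(\frac\rho{1+\kappa t}+\frac{s\kappa t}{1+\kappa}+O(\eta)\Big)P_0. \tag{14}$$

**Choice of the constants.** The function $(1+\kappa t)\big(1-s\kappa t/(1+\kappa)\big)$ equals $\rho_\kappa(s)$ at $t=(1+\kappa-s)/(2s\kappa)\in(0,1/2]$. Since $\rho<\rho_\kappa(s)$, a nearby rational $t$ satisfies
$$\frac\rho{1+\kappa t}+\frac{s\kappa t}{1+\kappa}<1.$$
Fix this $t$. Then take $\eta$ so small that the right side of (14) is below the right side of (13) by a constant multiple of $P_0$.

Given a set with the guarantee in Theorem 5, we compute its penalized objective by convex quadratic programming. This value distinguishes the two cases of Lemma 3. ∎
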